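# THE SHARP BOUNDARY FOR EXACT RECOVERY OF SHARED CHANGE-POINTS IN MULTIPLE GAUSSIAN SAMPLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Copy number variants are called by locating changes in mean that are shared by some of $N$ sequences of length $T$. Song, Min and Zhang (2016) proved that their multiple sample screening and ranking algorithm covers every shared change-point to within a bandwidth, when $T$ and the carrier proportions are fixed. We determine when the exact positions can be recovered if carriers are rare, $\log T$ may be a power of $N$ below one, and other samples change arbitrarily close by. The errors are independent and Gaussian with known variances. For a fixed minimal jump size we obtain an explicit minimax boundary that is sharp in its leading constant, and a nearly linear time algorithm attains it adaptively. For isolated change-points it equals the known boundary for merely detecting that a change exists. Sufficiently many nearby changes raise it, and eventually make it infinite. In the random jump model of Song, Min and Zhang, with bounded and nondegenerate jump parameters, a second estimator is optimal at each parameter value, up to a factor of order $T^3\log(NT)$ in the required Hellinger information. Finally, single sample rules that control false calls cannot pinpoint rare change-points with bounded jumps.

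**Keywords and phrases:** change-point detection; multi-sample inference; exact recovery; sparse mixture; screening and ranking

## 1. Introduction

A copy number variant (CNV) is a stretch of the genome that some individuals have lost or duplicated. On a genotyping array it appears as a shift in mean intensity. Inherited variants have the same breakpoints in all their carriers, so a cohort can reveal a breakpoint that no single sequence shows clearly. A large cohort also brings a difficulty. Different people carry different variants, and the breakpoint of a rare variant may lie next to that of a common one. This paper asks how much signal is needed to find a shared breakpoint exactly in that situation.

### 1.1. Statistical model

We observe

$$Y_{i,t}=\mu_{i,t}+\varepsilon_{i,t},\qquad 1\le i\le N,\quad 1\le t\le T,\tag{1.1}$$

where $N\ge3$, $T\ge2$, and the errors are independent $N(0,\sigma_i^2)$. As in the theory of Song, Min and Zhang (2016), the $\sigma_i$ are known, and we rescale them to 1. Put $\delta_{i,t}=\mu_{i,t+1}-\mu_{i,t}$. Sample $i$ is a *carrier* of $t$ if $\delta_{i,t}\ne0$. The target is the set $\theta$ of markers with at least one carrier.

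We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $y_+=\max(y,0)$.

### 1.2. Current methods

Zhang et al. (2010), Siegmund, Yakir and Zhang (2011) and Jeng, Cai and Li (2013) pooled scan statistics across samples. Song, Min and Zhang (2016) pooled the local statistics of the screening and ranking algorithm (SaRa) of Niu and Zhang (2012). Their Theorem 1 keeps $T$, $\theta$, the carrier proportions and the jump distributions fixed. It provides a bandwidth $h$ and a threshold such that, with probability tending to one, the number of estimates is correct and each change-point is within $h$ of an estimate. Their Theorem 2 shows that power tends to one exponentially in $N$, and more slowly for a single sample rule.

Sharp constants for rare carriers descend from the sparse mixture boundary of Ingster (1997) and Donoho and Jin (2004). Chan and Walther (2015) extended that boundary to aligned signals in very long sequences; see also Chan and Chen (2017). The result closest to ours is that of Hu et al. (2023). Suppose $\log T\sim N^\zeta$ with $0<\zeta<1$, and $N^{1-\beta}$ samples jump by at least a fixed $\Delta$ at a point with no other change-point within distance $h$. They proved that the boundary for testing this against "no change anywhere" is $h\Delta^2=4\rho_Z\log N$, where

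$$\rho_Z=\begin{cases}\beta-\frac{1-\zeta}2,&\frac{1-\zeta}2<\beta\le\frac{3(1-\zeta)}4,\\[2pt] \big(\sqrt{1-\zeta}-\sqrt{1-\zeta-\beta}\big)^2,&\frac{3(1-\zeta)}4<\beta<1-\zeta.\end{cases}\tag{1.2}$$

For estimation, Pilliat, Carpentier and Verzelen (2023) gave conditions for finding multiple change-points that are optimal up to constant factors. They measure signal through the gaps in the pooled set $\theta$. Chan (2023) reduced location errors by estimating a change-point intensity common to the sequences. Reale, Price and Robertson (2027) found the exact dating boundary for a *single* sparse break with a prescribed Euclidean jump norm. They also related it to sparse classification (Ingster, Pouet and Tsybakov, 2009).

### 1.3. Motivations

First, sure coverage leaves an uncertainty of $h$ markers, and (1.2) shows that rare change-points need $h$ of order $\log N$. The testing boundary itself says nothing about location. We show that the constant $\rho_Z$ already suffices to find all such change-points exactly, with no false calls.

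Second, local maximizers of a SaRa statistic are at least $h$ apart, and conditions on pooled gaps ignore the long flat stretches of a carrier as soon as one other sample changes nearby. We replace the gap by the *number* of samples that change nearby, and find the sharp boundary as a function of that number. To our knowledge the resulting masking phases are new.

Finally, a minimax boundary describes the worst case. In the random jump model of Song, Min and Zhang we therefore also give a condition for exact recovery at each parameter value. For fixed $T$ it is necessary up to a logarithmic factor.

Our guarantees are for new procedures, not for the six combining statistics of that paper. Section 2 describes the main procedure, Section 3 states the results, and Section 4 tabulates the boundary. Proofs are in the Appendix.

## 2. Method

### 2.1. Splitting the SaRa statistic of a single sample

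The SaRa statistic compares the $h$ observations on the two sides of $t$. For $2\le h\le\min(t,T-t)$, we split it into its innermost pair and the remainder:

$$U_i(t)=\frac{Y_{i,t+1}-Y_{i,t}}{\sqrt2},\qquad S_i(t,h)=\frac{\sum_{k=2}^h(Y_{i,t+k}-Y_{i,t+1-k})}{\sqrt{2(h-1)}}.\tag{2.1}$$

These are independent normal variables with unit variance. A large $|S_i|$ suggests that sample $i$ changes somewhere near $t$. The mean of $U_i$ is $\delta_{i,t}/\sqrt2$ whatever happens at other markers. We use $S_i$ to rank the samples and $U_i$ to test the position.

### 2.2. Combining signs from multiple samples

With $u_0=\Phi^{-1}(3/4)$, define

$$\xi_i^{(1)}=\operatorname{sgn}(|U_i|-u_0),\qquad \xi_i^{(2)}=\operatorname{sgn}(S_iU_i).$$

For a non-carrier, each sign is a fair coin given $S_i$. The first has positive mean for every carrier, so carriers cannot cancel one another. The second is more sensitive to small jumps. Order the samples by decreasing $|S_i|$, and let $\xi^{(e)}_{(j)}$ be the sign of the sample ranked $j$. Set

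$$W^{(e)}(t,h)=\max_{1\le k\le N}\frac1{\sqrt k}\sum_{j=1}^k\xi^{(e)}_{(j)},\qquad e=1,2.\tag{2.2}$$

Maximizing a standardized partial sum over ranks is the device behind the adaptive Fisher statistic of Song, Min and Zhang. The form (2.2) is that of the cumulative sum sign test of Arias-Castro and Wang (2017). Ranking by a quantity independent of the null signs also underlies the knockoff filter (Barber and Candès, 2015).

### 2.3. Split SaRa for multiple samples

Let $\mathcal H=\{\lceil(1+1/\log N)^k\rceil:k\ge1\}$.

**Algorithm: Split SaRa at level $\alpha\in(0,1)$.**

1. *Compute (2.1) for each sample, each $t$, and each $h\in\mathcal H$ with $h\le\min(t,T-t)$.*
2. *Compute $W^{(1)}(t,h)$ and $W^{(2)}(t,h)$.*
3. *Return the set $\hat\theta$ of all $t$ at which one of these statistics exceeds $\lambda=\sqrt{2\log(NT^2/\alpha)}$.*

**Remark 1.** There is no search for local maximizers, so adjacent markers can both be reported. With cumulative sums and sorting, the cost is $O(NT\log^2N\log T)$.

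## 3. Statistical properties

We address three questions. What is the boundary for exact recovery? What can be achieved at each parameter value of the random jump model? Can a single sample method compete? We begin with a finite sample guarantee.

**Proposition 1.**

(a) *For every mean array $\mu$, $P_\mu(\hat\theta\subset\theta)\ge1-\alpha$.*

(b) *Fix $t,h,e$ used by the algorithm and $x\ge0$. Put*

$$A=\sum_iE\big[\xi_i^{(e)}1\{|S_i|>x\}\big],\qquad B=\sum_iP(|S_i|>x).$$

*If $A>0$ and $A^2/B\ge8\lambda^2$, then $P(t\notin\hat\theta)\le\alpha/T$. This also holds when the rows of $\mu$ are random and independent of each other and of the errors.*

### 3.1. The boundary for exact recovery

Fix $s,\Delta,h,m$. The *crowd* of $t$ is the set of samples that have a change-point in $(t-h,t+h)\setminus\{t\}$. Call $t\in[h,T-h]$ *regular* if

- its crowd has at most $m$ members, and
- at least $s$ samples outside the crowd have $|\delta_{i,t}|\ge\Delta$.

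Let $\theta^*$ be the set of regular markers. Members of the crowd may have any number of jumps, of any size and at any spacing. A regular $t$ is *strictly regular* if no member of its crowd is a carrier of $t$.

An estimator succeeds if it contains $\theta^*$ and is contained in $\theta$. When all change-points are regular, this means that it equals $\theta$.

Let $N\to\infty$ with $m\le N$, $T/h\to\infty$ and

$$\frac{\log T}{\Delta^2}=N^{\zeta+o(1)},\quad s=N^{1-\beta+o(1)},\quad 1+m=N^{1-\gamma+o(1)},\quad h\Delta^2=(4r+o(1))\log N.\tag{3.1}$$

Here $0\le\zeta<1$, $0<\beta<1-\zeta$, $0\le\gamma\le1$ and $0<r<\infty$. Put

$$b=\beta-\frac{1-\zeta}2,\qquad \kappa=\min(\gamma,1-\zeta).$$

Assume $b\ne\kappa/2$, and define

$$\rho=\begin{cases}b_+,&b\le\kappa/4,\\ \big(\sqrt\kappa-\sqrt{\kappa/2-b}\big)^2,&\kappa/4<b<\kappa/2,\\ \infty,&b>\kappa/2.\end{cases}\tag{3.2}$$

**Theorem 1.** *Under these assumptions, let $\Delta>0$ be fixed.*

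(a) *If $r>\rho$, split SaRa with $\alpha=1/N$ satisfies, for all large $N$,*

$$\inf_\mu P_\mu(\theta^*\subset\hat\theta\subset\theta)\ge1-2/N.$$

(b) *If $r<\rho$, every sequence of estimators $\check\theta$, even one that knows $s,\Delta,h,m$, satisfies*

$$\inf_\mu P_\mu(\theta^*\subset\check\theta\subset\theta)\to0.$$

*If $\gamma<\beta$ or $\gamma\ge1-\zeta$, this remains true with the infimum restricted to arrays for which $\theta^*=\theta$.*

(c) *Suppose instead that $\Delta=\Delta_N$ is only bounded above, so that it may tend to zero. Then (a) and (b) hold with $\theta^*$ taken to be the set of strictly regular markers.*

The algorithm uses none of $s,\Delta,h,m$. For fixed $\Delta$ and $b>0$, the theorem describes three situations.

1. **No masking.** If $\gamma\ge\min(4b,1-\zeta)$, then $\rho=\rho_Z$. This includes $m=0$, which is the spacing condition of Hu et al. Locating every regular change-point exactly then needs no larger a constant than detecting one isolated change-point.
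2. **Partial masking.** If $2b<\gamma<\min(4b,1-\zeta)$, then $\rho_Z<\rho<\infty$.
3. **Complete masking.** If $\gamma<2b$, no finite $r$ suffices. This happens when $s^2$ is smaller than $m\log T$ by a power of $N$.

**Remark 2.** Part (c) shows that small jumps and long sequences affect the boundary for strictly regular markers only through $(\log T)/\Delta^2$, once $h\Delta^2$ is given.

### 3.2. The random jump model

In the model of Song, Min and Zhang, the $\delta_{i,t}$ are independent of each other and of the errors, with

$$\delta_{i,t}=0\ \text{ with probability }1-\pi_t,\qquad \delta_{i,t}\sim N(\Delta_t,\eta_t^2)\ \text{ with probability }\pi_t.\tag{3.3}$$

Here $\theta=\{t:\pi_t>0\}$. We let $T$ and all parameters depend on $N$, and impose no spacing condition. We assume that, for a known $K\ge1$,

$$|\Delta_t|\le K,\qquad 0\le\eta_t\le K,\qquad \Delta_t^2+\eta_t^2\ge K^{-2}.\tag{3.4}$$

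The baseline levels $\mu_{i,1}$ are unknown, so we consider procedures based on the differences $Z_i=(Y_{i,t+1}-Y_{i,t})_{t<T}$. Let $P$ be the law of $Z_i$, and let $P_{-t}$ be the same law with $\pi_t$ set to zero. Put $H_t=H(P,P_{-t})$, where $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $NH_t^2$ measures the information of an oracle that knows all other parameters and need only decide whether the change-point at $t$ is present.

**Theorem 2.** *Assume (3.3) and (3.4).*

(a) *There is a constant $C_K$ such that, for each $\alpha\in(0,1)$, an estimator $\tilde\theta$ depending only on the data, $K$ and $\alpha$ satisfies*

$$\{t:NH_t^2\ge C_KT^3\log(NT/\alpha)\}\subset\tilde\theta\subset\theta$$

*with probability at least $1-3\alpha$.*

(b) *Every estimator $\check\theta$ based on $Z_1,\dots,Z_N$ satisfies*

$$P^N(t\notin\check\theta)+P_{-t}^N(t\in\check\theta)\ge1-\sqrt{NH_t^2}.$$

For fixed $T$ and $K$, the condition $\min_{t\in\theta}NH_t^2\ge C\log N$ therefore gives exact recovery. If $NH_t^2\to0$, even the oracle fails.

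**Remark 3.** If all parameters are fixed, then $H_t>0$ for each $t\in\theta$. Taking $\alpha=e^{-cN}$ with $c$ small gives $\tilde\theta=\theta$ except with probability $3e^{-cN}$. This yields the conclusion of the sure coverage theorem, with an exponential bound for the whole recovery event.

### 3.3. Single sample methods

A *single sample rule* applies one map $\psi$ to each sequence and returns $\bigcup_i\psi(Y_i)$. The map may depend on $N$ and $T$.

**Theorem 3.** *Suppose a single sample rule $\check\theta$ satisfies $P_\mu(\check\theta\subset\theta)\ge1-\alpha$ for all $\mu$, where $0<\alpha\le1/2$. Put $\alpha'=-\log(1-\alpha)$. If $t$ has at most $s$ carriers, all with $|\delta_{i,t}|\le\Delta$, then*

$$P_\mu(t\in\check\theta)\le\alpha'+s\,\bar\Phi\big(\bar\Phi^{-1}(\alpha'/N)-\Delta/\sqrt2\big).$$

*For fixed $\alpha,\Delta$ and $s=N^{1-\beta+o(1)}$, the last term is $N^{-\beta+o(1)}$.*

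The bound does not involve segment lengths. For every $\beta>0$, such a rule has asymptotic power at most $\alpha'$ at the exact position, however long the segments are.

## 4. Numerical result

Table 1 evaluates (3.2) at $\zeta=0$. The entries come from the formula, and we report no simulations. The first row is the Ingster–Donoho–Jin boundary, and lower rows correspond to larger crowds.

**Table 1.** The critical value $\rho$ of $h\Delta^2/(4\log N)$.

| | $\beta=0.6$ | $\beta=0.7$ | $\beta=0.8$ | $\beta=0.9$ |
|---|---|---|---|---|
| $\gamma=1$ | 0.100 | 0.200 | 0.306 | 0.468 |
| $\gamma=0.9$ | 0.100 | 0.200 | 0.315 | 0.526 |
| $\gamma=0.7$ | 0.100 | 0.202 | 0.376 | $\infty$ |
| $\gamma=0.5$ | 0.100 | 0.234 | $\infty$ | $\infty$ |
| $\gamma=0.3$ | 0.105 | $\infty$ | $\infty$ | $\infty$ |

For example, a change-point with $N^{0.3}$ carriers can be located exactly next to one with $N^{0.5}$ carriers. Its flat flanks need to be only about 17% longer than for an isolated change-point.

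## 5. Discussion

The split (2.1) separates two tasks. The long window selects likely carriers, and the innermost pair certifies the position. Other change-points cannot bias the second step, but their carriers can fill the top of the ranking. Theorem 1 shows that the resulting loss is unavoidable, to first order, for every method.

Several questions remain. We have not treated the critical cases $r=\rho$ and $b=\kappa/2$, or vanishing jumps when the crowd contains carriers. The estimator of Theorem 2 searches a grid whose size is exponential in $T$, and we do not claim that the factor $T^3\log(NT)$ is sharp. Serial dependence would break the independence of $U_i$ and $S_i$ and would need a different split.

## Appendix: Proofs

We use the following standard facts (Tsybakov, 2009, Section 2.4):

$$\mathrm{TV}\le H,\qquad H^2\le2\,\mathrm{TV},\qquad \int\min(p,q)\ge\tfrac12\Big(\int\sqrt{pq}\Big)^2.$$

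The affinity $\int\sqrt{pq}=1-H^2/2$ is multiplicative over products. Also $H^2\le\int(p-q)^2/(p+q)$. Constants $c,C$ may change from line to line.

Let $g(\delta)=2P\{|N(\delta/\sqrt2,1)|>u_0\}-1$, the mean of $\xi^{(1)}$ at jump $\delta$. This function is even and strictly increasing in $|\delta|$, with $g(0)=0$ and $g''(0)>0$. Hence

$$g(\delta)\ge c\min(\delta^2,1).\tag{A.1}$$

### A.1. Proof of Proposition 1

(a) Let $t\notin\theta$, and condition on all the $S_i(t,h)$. The ranking is then fixed, and for each $e$ the signs are independent fair coins. By Hoeffding's inequality, each standardized partial sum exceeds $\lambda$ with probability at most $e^{-\lambda^2/2}=\alpha/(NT^2)$. There are at most $NT^2$ choices of $(t,h,k,e)$.

(b) Put $k=\#\{i:|S_i|>x\}$ and $F=\sum_i\xi_i^{(e)}1\{|S_i|>x\}$. Then $F$ is the $k$th partial sum in (2.2). Its summands are independent, lie within 2 of their means, and have total variance at most $B$. Since $A\le B$, the Bernstein and Chernoff inequalities give

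$$P(F\le A/2)\le\exp\Big\{-\frac{A^2/4}{2B+2A/3}\Big\}\le e^{-3A^2/(32B)},\qquad P(k\ge2B)\le e^{-B/3}\le e^{-A^2/(3B)}.$$

Outside these two events, $k\ge1$ and $W^{(e)}\ge F/\sqrt k>A/\sqrt{8B}\ge\lambda$. So the probability of missing $t$ is at most

$$2e^{-3\lambda^2/4}=2\{\alpha/(NT^2)\}^{3/2}\le\alpha/T.\qquad\square$$

### A.2. Proof of Theorem 1: upper bounds

Define

$$\Gamma=\max_{0\le q\le\kappa}\Big\{\frac q2-(\sqrt q-\sqrt r)_+^2\Big\}.$$

Differentiating in $\sqrt q$ shows that the maximum is attained at $q=\min(4r,\kappa)$. Therefore

$$\Gamma=r\ \text{ if }r\le\kappa/4,\qquad \Gamma=\kappa/2-(\sqrt\kappa-\sqrt r)_+^2\ \text{ otherwise}.$$

Comparison with (3.2) shows that $r>\rho$ implies $\Gamma>b$, and $r<\rho$ implies $\Gamma<b$. Note also that $1-2\beta=\zeta-2b$.

Suppose $\Gamma>b$. Since $\Delta$ is bounded, $h\to\infty$. Choose $h'\in\mathcal H$ with $h/(1+1/\log N)<h'\le h$, and put

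$$q=\min(4r,\kappa),\qquad x=1+\sqrt{2q\log N},\qquad a=\Delta\sqrt{(h'-1)/2}=\sqrt{(2r+o(1))\log N}.$$

Fix $t\in\theta^*$ and use the bandwidth $h'$. All bounds below are uniform in $t$ and $\mu$. For a sample outside the crowd, $ES_i=a\delta_{i,t}/\Delta$.

Let $I$ be the set of samples outside the crowd with $|\delta_{i,t}|\ge\Delta/\log N$, and put $M=\sum_{i\in I}P(|S_i|>x)$. Regularity gives

$$M\ge s\bar\Phi(x-a)=N^{1-\beta+\Gamma-q/2+o(1)}.$$

A sample in neither $I$ nor the crowd has $|ES_i|\le a/\log N=o(1)$. As $q\le\gamma$,

$$B\le M+M_0,\qquad M_0:=m+2N\bar\Phi(x-a/\log N)\le N^{1-q+o(1)}.$$

We next show that $A\ge wM$ for some $w\ge\Delta N^{-o(1)}$.

*For part (a), use $e=1$.* By independence, sample $i$ contributes $g(\delta_{i,t})P(|S_i|>x)\ge0$ to $A$. Take $w=g(\Delta/\log N)$ and apply (A.1), recalling that $\Delta$ is fixed.

*For part (c), use $e=2$.* Non-carriers contribute zero, and they include the whole crowd. A variable $S\sim N(\nu,1)$ satisfies $E[\operatorname{sgn}S\mid |S|]=\tanh(\nu|S|)$. Since $x\ge1$, a sample outside the crowd with jump $\delta$ contributes at least

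$$\{2\Phi(|\delta|/\sqrt2)-1\}\tanh(a|\delta|/\Delta)\,P(|S_i|>x)\ge0.$$

So we may take $w=c(\Delta/\log N)\tanh(a/\log N)$.

In both cases

$$\frac{A^2}B\ge\frac{w^2}2\min\Big(M,\frac{M^2}{M_0}\Big).$$

The exponent of $N$ in $M^2/M_0$ is at least $1-2\beta+2\Gamma=\zeta+2(\Gamma-b)$. The exponent in $M$ is at least $(1+\zeta-q)/2+\Gamma-b$, which is at least $\zeta+\Gamma-b$ because $q\le1-\zeta$. Hence

$$A^2/B\ge\Delta^2N^{\zeta+\Gamma-b-o(1)}=N^{\Gamma-b-o(1)}\log T.$$

For large $N$ this exceeds $8\lambda^2=32\log(NT)$. Proposition 1 and a union bound over $t\in\theta^*$ complete the proof. $\square$

### A.3. Proof of Theorem 1: lower bounds

Suppose $\Gamma<b$ and $\Delta$ is bounded. We use only strictly regular change-points, so one argument covers (b) and (c).

We hide one binary choice of position in each of many blocks. As in Reale, Price and Robertson (2027), the two choices disagree at a single observation. The additional ingredient is a neighboring change-point whose carriers hide the informative samples.

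**Step 1: the prior.** In this subsection put

$$a=\Delta\sqrt{h/2},\quad x=\sqrt{2\kappa\log N},\quad a'=\max(a,x),\quad d=\Delta/2,\quad d'=da'/a.$$

Both $d$ and $d'$ are bounded, because $r>0$. Let $\pi=2s/N$. Let $\pi'=m/(4N)$ if $\gamma<1-\zeta$, and $\pi'=0$ otherwise. For large $N$, $\pi+\pi'\le1/2$.

Take $n=2h+2$ and $J=\lfloor T/n\rfloor-1$, so that $J\to\infty$. Divide the markers into $J$ blocks of length $n$ and a final stretch of length at least $n$. Give each block an independent fair sign $z$. Independently for each block and sample, draw a profile from the following table and multiply it by a further independent fair sign.

| Type | Probability | Positions $1,\dots,h$ | $h+1$ | $h+2$ | $h+3,\dots,n$ |
|---|---|---|---|---|---|
| I | $\pi$ | $-d$ | $zd$ | $d$ | $d$ |
| II | $\pi'$ | $-d'$ | $-d'$ | $-d'$ | $d'$ |
| III | $1-\pi-\pi'$ | 0 | 0 | 0 | 0 |

The final stretch has profile zero and counts as block $J+1$. Add the known constant $k(\Delta+2d')$ to all means in block $k$. Every sample then jumps by at least $\Delta$ at each block boundary.

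Within a block, type I samples change at $h$ if $z=1$ and at $h+1$ if $z=-1$. Type II samples change at $h+2$.

Let $\mathcal E$ be the event that each of the $J$ blocks has between $s$ and $3s$ samples of type I and, when $\pi'>0$, between $m/8$ and $m$ of type II. The number $s$ exceeds $\log T$ by a power of $N$, and so does $m$ when $\pi'>0$. Chernoff's inequality and a union bound give $P(\mathcal E)\to1$.

On $\mathcal E$, the type I change-points and the block boundaries are strictly regular. If $\gamma<\beta$, so are the type II change-points, since eventually $m/8\ge s$ and $3s\le m$. If $\gamma\ge1-\zeta$, there are no type II change-points. In both of these cases $\theta^*=\theta$ on $\mathcal E$.

On $\mathcal E$, a successful estimator contains position $h$ of a block exactly when $z=1$ there. It therefore determines all $J$ block signs.

**Step 2: the information in one sample.** Subtract the known constant from a block, and call the observations of one sample $y_1,\dots,y_n$. Put

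$$X=\frac{\sum_{j=h+3}^ny_j-\sum_{j=1}^hy_j}{\sqrt{2h}},\qquad V_1=y_{h+1},\qquad V_2=y_{h+2}.$$

Let $E_0$ denote expectation under pure noise, for which these are independent standard normals. Given $z$, the likelihood ratio of the sample against pure noise is

$$f_z=1-\pi-\pi'+\pi e^{-a^2/2-d^2}\cosh(aX+zdV_1+dV_2)+\pi'e^{-a'^2/2-d'^2}\cosh(a'X-d'V_1-d'V_2).$$

The squared Hellinger distance between the two laws is at most

$$D=E_0\frac{(f_1-f_{-1})^2}{f_1+f_{-1}}.$$

The numerator satisfies

$$(f_1-f_{-1})^2=4\pi^2e^{-a^2-2d^2}\sinh^2(aX+dV_2)\sinh^2(dV_1)\le\pi^2d^2V_1^2\,e^{2a|X|-a^2}e^{2d(|V_1|+|V_2|)}.$$

Since $\cosh y\ge e^{|y|}/2$ and $d\le d'\le C$, the denominator is at least

$$c\,e^{-d'(|V_1|+|V_2|)}\max\big\{1,\ \pi e^{a|X|-a^2/2},\ \pi'e^{a'|X|-a'^2/2}\big\}.$$

Integrating out $V_1,V_2$ and using the symmetry of $X$ gives $D\le C\pi^2\Delta^2L$, where

$$L=E_0\Big[\frac{e^{2aX-a^2}1\{X>0\}}{\max\{1,\ \pi e^{aX-a^2/2},\ \pi'e^{a'X-a'^2/2}\}}\Big].$$

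**Step 3: bounding $L$.** If $r\le\kappa/4$, then $L\le e^{a^2}=N^{2\Gamma+o(1)}$.

Now let $r>\kappa/4$, so that $x<2a$ for large $N$. We use $\bar\Phi(y)\le e^{-y^2/2}$ for $y\ge0$. By the first term in the maximum, the region $X\le x$ contributes at most

$$e^{a^2}\bar\Phi(2a-x)\le e^{x^2/2-(x-a)^2}\le N^{2\Gamma+o(1)}.$$

For the region $X>x$ there are two cases.

If $\gamma<1-\zeta$, then $\pi'=N^{-\kappa+o(1)}$. The third term in the maximum bounds the contribution by

$$\frac{e^{(a-a')^2}}{\pi'}\,\bar\Phi(x-2a+a')\le\frac{e^{-(x-a)_+^2}}{\pi'}=N^{2\Gamma+o(1)}.$$

The inequality follows by checking $a'=a$ and $a'=x$ separately.

If $\gamma\ge1-\zeta$, then $\beta=b+\kappa/2$. The second term bounds the contribution by

$$\bar\Phi(x-a)/\pi\le N^{\beta-(\sqrt\kappa-\sqrt r)_+^2+o(1)}=N^{b+\Gamma+o(1)}.$$

Since $\Gamma<b$, in every case $L\le N^{b+\Gamma+o(1)}$. Consequently

$$ND\le\Delta^2N^{1-2\beta+b+\Gamma+o(1)}=N^{\Gamma-b+o(1)}\log T.$$

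By (3.1), $\log h=O(\log N)$, so $\log T\le\log J+O(\log N)$. It follows that $ND=o(\log J)$. Also $D\to0$, because $\log T=o(N)$.

**Step 4: all blocks.** For large $N$, the Bayes error for one block sign is at least

$$\tfrac14(1-D/2)^{2N}\ge\tfrac14e^{-2ND}=J^{-o(1)}.$$

The blocks are independent, so the posterior law of their signs factorizes. No rule therefore guesses all signs with probability greater than $(1-J^{-o(1)})^J$, which tends to zero. By Step 1, the success probability of any estimator, averaged over the prior conditioned on $\mathcal E$, tends to zero. So does its infimum over the arrays in $\mathcal E$. $\square$

### A.4. Proof of Theorem 2

Part (b) follows from $\mathrm{TV}(P^N,P_{-t}^N)\le H(P^N,P^N_{-t})\le\sqrt N H_t$. We prove (a).

Fix $t$, drop the sample index, and write $U=U(t)$. Merge $Y_t$ and $Y_{t+1}$ into their average, and let $R$ be the vector of successive differences of the shortened sequence. The pair $(U,R)$ is a linear bijection of $Z$, and the noise parts of $U$ and $R$ are independent. Hence $U$ and $R$ are independent given $\delta_t$.

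Let $Q_t$ be the law under which $R$ has the same distribution as under $P$, while $U$ is standard normal and independent of $R$. Put $\epsilon_t=H(P,Q_t)$. The key step is the inequality

$$H_t\le C_KT\epsilon_t.\tag{A.2}$$

**Step 1: proof of (A.2).** Let $G=N(\Delta_t,\eta_t^2)$, and let $q_\delta$ be the density of $R$ given $\delta_t=\delta$. The marginal density of $R$ is $\bar q=(1-\pi_t)q_0+\pi_t\int q_\delta\,dG$. Under $P_{-t}$, $U$ is standard normal and independent of $R\sim q_0$. The triangle inequality gives

$$H_t\le\epsilon_t+H(\bar q,q_0).\tag{A.3}$$

Under $P$, the conditional mean of $\xi^{(1)}$ given $R$ is

$$v=\frac{\pi_t\int g(\delta)q_\delta\,dG(\delta)}{\bar q}\ge0,$$

and under $Q_t$ it is zero. The two conditional laws of $U$ are thus at Hellinger distance at least $v/2$. The marginals of $R$ agree, so

$$\int v^2\bar q\le4\epsilon_t^2.\tag{A.4}$$

In particular $\pi_t\int g\,dG=\int v\bar q\le2\epsilon_t$. The integral $\int g\,dG$ is continuous and positive on the compact set (3.4). Hence $\pi_t\le C_K\epsilon_t$.

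Write $\int q_\delta\,dG=q^>+q^\le$, according to whether $|\delta|>T^{-1/2}$ or not. By (A.1), $\pi_tq^>\le CTv\bar q$. By (A.4),

$$\|\pi_tq^>/\sqrt{\bar q}\|_2\le CT\epsilon_t.$$

A jump $\delta$ shifts the sequence by a vector of squared length at most $T\delta^2$. Adding the other, independent jumps and passing to $R$ cannot increase chi-square divergence. Thus $\int q_\delta^2/q_0\le e^{T\delta^2}$, and Minkowski's inequality gives $\|q^\le/\sqrt{q_0}\|_2\le\sqrt e$. Therefore

$$H(\bar q,q_0)\le\Big\|\frac{\pi_t(q^>+q^\le-q_0)}{\sqrt{\bar q+q_0}}\Big\|_2\le CT\epsilon_t+(\sqrt e+1)\pi_t\le C_KT\epsilon_t.$$

With (A.3), this proves (A.2).

**Step 2: the estimator.** We test over a finite net, in the manner of Le Cam (1973) and Birgé (1983). Let $\vartheta=(\pi_u,\Delta_u,\eta_u)_{u<T}$ range over $([0,1]\times[-K,K]\times[0,K])^{T-1}$. Coupling the carrier indicators and the normal variables in the jumps gives

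$$\mathrm{TV}(P_\vartheta,P_{\vartheta'})\le\sum_u\big\{|\pi_u-\pi_u'|+\sqrt T\,(|\Delta_u-\Delta_u'|+|\eta_u-\eta_u'|)\big\}.$$

So there is a grid $\mathcal G$ with $\log|\mathcal G|\le C_KT\log(NT/\alpha)$ that approximates every $P$ within $\alpha/N$ in total variation.

Form $Q_{\vartheta,t}$ from $P_\vartheta$ in the way that $Q_t$ was formed from $P$. Let $\tilde\theta$ consist of those $t$ for which

$$\max_{\vartheta\in\mathcal G}\prod_{i=1}^N\frac{dP_\vartheta}{dQ_{\vartheta,t}}(Z_i)>\Lambda:=\frac{T|\mathcal G|}\alpha.$$

Each factor is a conditional density of $U$ given $R$, divided by the standard normal density. If $\pi_t=0$, then $U$ is standard normal and independent of $R$, so each product has mean one. Markov's inequality and a union bound show that $\tilde\theta\subset\theta$ with probability at least $1-\alpha$.

**Step 3: power.** Choose $\vartheta\in\mathcal G$ with $\mathrm{TV}(P,P_\vartheta)\le\alpha/N$. Then also $\mathrm{TV}(Q_t,Q_{\vartheta,t})\le\alpha/N$ for every $t$.

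Suppose $t$ satisfies the condition of the theorem. By (A.2), $N\epsilon_t^2\ge C'T\log(NT/\alpha)$, where $C'$ can be made as large as needed by enlarging the constant in the theorem. In particular,

$$H(P_\vartheta,Q_{\vartheta,t})\ge\epsilon_t-2\sqrt{2/N}\ge\epsilon_t/2.$$

Apply Markov's inequality to the inverse square root of the product for this $\vartheta$:

$$P_\vartheta^N(t\notin\tilde\theta)\le\sqrt\Lambda\,(1-\epsilon_t^2/8)^N\le\alpha/T.$$

Summing over such $t$ costs at most $\alpha$. Replacing $P_\vartheta^N$ by $P^N$ costs at most another $\alpha$. Together with Step 2, this proves (a). $\square$

### A.5. Proof of Theorem 3

Let $\nu\in\mathbb R^T$ satisfy $\nu_t=\nu_{t+1}$. Let $p$ be the probability that $t\in\psi(Y)$ for one sequence with mean $\nu$. Applying the assumption to the array whose rows all equal $\nu$ gives $(1-p)^N\ge1-\alpha$, so $p\le\alpha'/N$. The non-carriers therefore contribute at most $\alpha'$ in total.

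For a carrier, replace its means at $t$ and $t+1$ by their average. This produces such a vector $\nu$ at Euclidean distance at most $\Delta/\sqrt2$ from the true mean. By the Neyman–Pearson lemma, the carrier reports $t$ with probability at most $\bar\Phi(\bar\Phi^{-1}(\alpha'/N)-\Delta/\sqrt2)$. A union bound gives the inequality. The last assertion follows from $\bar\Phi^{-1}(\alpha'/N)\sim\sqrt{2\log N}$. $\square$
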